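\documentclass[a4paper,oneside,10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Lip}{\mathrm{Lip}}

\begin{document}

\title{A short proof of the Hu--Ji--Xue theorem on viscosity solutions of
Hamilton--Jacobi--Bellman equations with an algebraic equation}
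\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}. We consider the Hamilton--Jacobi--Bellman (HJB) equation of
a controlled, fully coupled forward-backward stochastic differential equation
with Lipschitz coefficients. Under a weak coupling or a monotonicity condition,
together with bounds on the Lipschitz constant $L_3$ of the diffusion
coefficient in $z$, Hu, Ji and Xue showed that the value function is a
viscosity solution. They also showed that it is minimal in certain classes, and
unique in special cases. We give a short proof of a stronger statement. One
doubling of variables yields a comparison principle among continuous functions
that are Lipschitz in space with a constant less than $1/L_3$. Two stopping
arguments show that the value function is a solution, without backward
semigroups or $L^4$ estimates. Hence it is the unique solution in this class.
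The required bound on its Lipschitz constant is proved under weak coupling.
Under monotonicity it is assumed, as it is by Hu, Ji and Xue.

\medskip
\textbf{Key words}. Fully coupled forward-backward stochastic differential
equation, Hamilton--Jacobi--Bellman equation, viscosity solution, comparison
principle

\textbf{AMS subject classifications}. 93E20, 60H10, 49L25

\section{Introduction}

This paper concerns the HJB equation
\begin{equation}\label{hjb}
\left\{
\begin{array}{l}
\partial_tW(t,x)+\inf\limits_{u\in U}H(t,x,W(t,x),DW(t,x),D^2W(t,x),u)=0,\\
W(T,x)=\phi(x),
\end{array}\right.
\end{equation}
whose Hamiltonian
\[
H(t,x,y,p,A,u)=\tfrac12\tr[\sigma\sigma^{\intercal}(t,x,y,V,u)A]
+p^{\intercal}b(t,x,y,V,u)+g(t,x,y,V,u)
\]
involves the solution $V=V(t,x,y,p,u)$ of the algebraic equation
\begin{equation}\label{alg}
V=p^{\intercal}\sigma(t,x,y,V,u).
\end{equation}
The associated control system is the fully coupled forward-backward stochastic
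differential equation (FBSDE)
\begin{equation}\label{fbsde}
\left\{
\begin{array}{l}
dX_s=b(s,X_s,Y_s,Z_s,u_s)ds+\sigma(s,X_s,Y_s,Z_s,u_s)dB_s,\\
dY_s=-g(s,X_s,Y_s,Z_s,u_s)ds+Z_sdB_s,\qquad s\in[t,T],\\
X_t=\xi,\quad Y_T=\phi(X_T).
\end{array}\right.
\end{equation}
Writing $(X^{t,\xi;u},Y^{t,\xi;u},Z^{t,\xi;u})$ for its solution, one expects
(\ref{hjb}) to characterize the value function
\begin{equation}\label{value}
W(t,x)=\mathop{\mathrm{ess\,inf}}_{u\in\cU[t,T]}Y_t^{t,x;u}.
\end{equation}
Equation (\ref{alg}) goes back to the four step scheme of Ma, Protter and Yong
\cite{MPY}.

For decoupled systems the viscosity property of $W$ is due to Peng \cite{Peng},
and uniqueness follows by the method of Barles, Buckdahn and Pardoux
\cite{BBP}. For coupled systems under monotonicity conditions, existence was
studied by Li and Wei \cite{LW} and Li \cite{Li}. Wu and Yu \cite{WY} obtained
uniqueness when there is no control and $\sigma$ does not depend on $(y,z)$.

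The closest work is that of Hu, Ji and Xue \cite{HJX}. Under weak coupling or
monotonicity, and with bounds on the Lipschitz constant $L_3$ of $\sigma$ in
$z$, they prove that $W$ solves (\ref{hjb}). They also prove $W\le\tilde W$ for
another solution $\tilde W$ in two situations. In the first, $\sigma$ is
independent of $z$ and $\tilde W$ is Lipschitz in $x$. In the second,
$\tilde W$ is Lipschitz in $(t,x)$, $D\tilde W$ is Lipschitz in $x$, and
$L_3\|D\tilde W\|_\infty<1$. They obtain equality when there is no control, or
when $\tilde W$ is smooth and further bounds hold.

We prove one theorem, Theorem \ref{main}, which contains these results. Under
the hypotheses of \cite{HJX} on the coefficients, $W$ is the \emph{unique}
viscosity solution among continuous functions that are Lipschitz in $x$ with a
constant $K$ such that $KL_3<1$. The proof has two independent parts.

The first part is existence. The proofs in \cite{LW,HJX} pass through a
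comparison theorem for coupled FBSDEs, a dynamic programming principle (DPP)
for a backward semigroup, higher moment estimates and auxiliary backward
equations. We use none of these. We run $(X,Y)$ forward in time and stop it on
the graph of $W$ or of a test function. This is the method of Soner and Touzi
\cite{ST} for stochastic target problems; see also Bouchard, Elie and Touzi
\cite{BET}. Terms quadratic in $Z$ are removed by the exponential change of
variable familiar from quadratic backward equations \cite{Kob}. From
\cite{HJX} we keep the contraction argument for (\ref{alg}), the approximation
by simple controls, and the idea of absorbing a pasting error by $L^2$
stability. These steps are proved again below.

The second part is uniqueness. The usual doubling of variables, with penalty
$|x-x'|^2/\varepsilon^2$, produces the term $|W_1-W_2|^2/\varepsilon^2$ when
$\sigma$ depends on $y$. This term diverges as $\varepsilon\to0$
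\cite[Remark 5.6]{HJX}, which is why \cite{HJX} turns to auxiliary control
problems and treats four cases separately. We send no penalty parameter to
zero. Instead we maximize a quotient, chosen so that $\varepsilon^2$ is in
effect comparable to $W_1-W_2$. The troublesome term is then linear in
$W_1-W_2$, and an exponential weight in time absorbs it. A related balance of
scales underlies the continuous dependence estimates of Jakobsen and Karlsen
\cite{JK}.

Besides basic stochastic calculus and viscosity theory, we quote three results:
the $L^2$ estimate for decoupled equations, the solvability of monotone FBSDEs
\cite{PW}, and the Crandall--Ishii lemma \cite{CIL}.

Section 2 gives the assumptions and the main theorem. Existence is proved in
Section 3 and uniqueness in Section 4, where the DPP of \cite{HJX} is also
recovered. The Appendix proves the $L^2$ stability of (\ref{fbsde}).

\section{The problem formulation}

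Vectors and matrices carry the Euclidean norm $|\cdot|$, and $\|\cdot\|_2$ is
the norm of $L^2(\Omega)$. The letter $C$ denotes constants that may vary from
line to line. Let $U\subset\R^k$ be nonempty and compact, and let
\[
(b,\sigma,g):[0,T]\times\R^n\times\R\times\R^{1\times d}\times U\to
\R^n\times\R^{n\times d}\times\R,\qquad\phi:\R^n\to\R.
\]
In the next two assumptions, a hat denotes the difference between the values at
two arbitrary points $(x,y,z)$ and $(x',y',z')$, with the same $(t,u)$.

\begin{assumption}\label{a-lip}
The functions $b,\sigma,g,\phi$ are continuous, and for some
$L_1,L_2,L_3\ge0$,
\[
\begin{array}{ll}
|\hat b|\le L_1|\hat x|+L_2(|\hat y|+|\hat z|),&
|\hat\sigma|\le L_1|\hat x|+L_2|\hat y|+L_3|\hat z|,\\[2pt]
|\hat g|\le L_1(|\hat x|+|\hat y|+|\hat z|),&|\hat\phi|\le L_1|\hat x|.
\end{array}
\]
We take $L_3=0$ if $\sigma$ does not depend on $z$.
\end{assumption}

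\begin{assumption}\label{a-wp}
One of the following conditions holds.
\begin{description}
\item[(S)] (Weak coupling) $\Lambda:=8C_2(L_1)(1+T^2)c_1^2<1$, where
$c_1=\max\{L_2,L_3\}$ and $C_2(L_1)$ is the constant in the standard estimate
(\ref{dec}) for decoupled equations.
\item[(M)] (Monotonicity) There are a nonzero $G\in\R^{1\times n}$ and
$\beta_1,\beta_2,\mu_1\ge0$ such that
\[
\hat y\,G\hat b+\langle G\hat\sigma,\hat z\rangle-\hat g\,G\hat x
\le-\beta_1|G\hat x|^2-\beta_2|G|^2(|\hat y|^2+|\hat z|^2),\qquad
\hat\phi\,G\hat x\ge\mu_1|G\hat x|^2,
\]
where $\beta_1+\beta_2>0$, $\beta_2+\mu_1>0$, and $\beta_2>0$ if $n>1$.
\end{description}
\end{assumption}

Let $B$ be a $d$-dimensional Brownian motion with augmented natural filtration
$(\cF_s)$, and let $(\cF^t_s)_{s\ge t}$ be the augmented filtration of
$(B_s-B_t)_{s\ge t}$. We write $\cU[t,T]$ (resp.\ $\cU^t[t,T]$) for the
$U$-valued processes on $[t,T]$ that are progressively measurable for $(\cF_s)$
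(resp.\ $(\cF_s^t)$). Let $\cM[t,T]$ be the Banach space of progressively
measurable triples $\Theta=(X,Y,Z)$ with $X,Y$ continuous and
\[
\|\Theta\|^2:=\E\Big[\sup_{t\le s\le T}(|X_s|^2+|Y_s|^2)
+\int_t^T|Z_s|^2ds\Big]<\infty.
\]
Fix $\xi\in L^2(\cF_t;\R^n)$ and $u\in\cU[t,T]$. Suppose that
$\Theta\in\cM[t,T]$ satisfies the two differential equations in (\ref{fbsde})
with square integrable error processes $e^b,e^\sigma,e^g$ added to
$b,\sigma,g$. Its \emph{defect} with respect to $(\xi,u)$ is
\[
\cE=\|X_t-\xi\|_2+\|Y_T-\phi(X_T)\|_2
+\Big(\E\int_t^T(|e^b_s|^2+|e^\sigma_s|^2+|e^g_s|^2)ds\Big)^{1/2}.
\]
Assumption \ref{a-wp} enters only through the following lemma, which is proved
in the Appendix.

\begin{lemma}\label{l-stab}
Suppose Assumptions \ref{a-lip} and \ref{a-wp} hold. Then (\ref{fbsde}) has a
unique solution $\Theta^{t,\xi;u}\in\cM[t,T]$, and $Y_t^{t,x;v}$ is
deterministic for $x\in\R^n$ and $v\in\cU^t[t,T]$. Every $\Theta$ with defect
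$\cE$ satisfies
\begin{equation}\label{stab}
\|\Theta-\Theta^{t,\xi;u}\|\le C\cE,
\end{equation}
with $C$ independent of $t,\xi,u$. Under (S) we also have
$|Y_t^{t,x;v}-Y_t^{t,x';v}|\le K_0|x-x'|$, where
$K_0=\sqrt{C_2(L_1)}\,(1-\frac12\sqrt\Lambda)^{-1}$ satisfies $K_0L_3<1$.
\end{lemma}

We next solve the algebraic equation. For $f=b,\sigma,g$, put
$f_V(t,x,y,p,u)=f(t,x,y,V(t,x,y,p,u),u)$.

\begin{lemma}\label{l-alg}
Suppose Assumption \ref{a-lip} holds and $KL_3<1$. For $|p|\le K$, equation
(\ref{alg}) has a unique solution $V$. It is continuous in all its arguments,
and for every $z\in\R^{1\times d}$,
\begin{equation}\label{resid}
|z-V(t,x,y,p,u)|\le(1-KL_3)^{-1}|z-p^{\intercal}\sigma(t,x,y,z,u)|.
\end{equation}
For $f=b,\sigma,g$ and $|p|,|p'|\le K$,
\begin{equation}\label{fV}
\begin{array}{l}
|f_V(t,x,y,p,u)|\le C(1+|x|+|y|),\\[2pt]
|f_V(t,x,y,p,u)-f_V(t,x',y',p',u)|
\le C\big(|x-x'|+|y-y'|+(1+|x|+|y|)|p-p'|\big).
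\end{array}
\end{equation}
\end{lemma}

\begin{proof}
The map $z\mapsto p^{\intercal}\sigma(t,x,y,z,u)$ is a contraction with
constant $KL_3$. This gives $V$ and (\ref{resid}). Taking $z=0$ gives
$|V|\le C(1+|x|+|y|)$. Now write $V,V'$ for the solutions at $(t,x,y,p,u)$ and
$(t',x',y',p',u')$. By (\ref{resid}) at the second point, with $z=V$,
\[
|V-V'|\le C|p^{\intercal}\sigma(t,x,y,V,u)-p'^{\intercal}\sigma(t',x',y',V,u')|.
\]
Continuity and (\ref{fV}) follow from Assumption \ref{a-lip}.
\end{proof}

For a function $w$ on $[0,T]\times\R^n$, let $\Lip(w)$ be the supremum over $t$
of the Lipschitz constants of $w(t,\cdot)$. Set
\[
\cL=\{w\in C([0,T]\times\R^n):\ \Lip(w)<\infty,\ L_3\Lip(w)<1\}.
\]
If a differentiable function $\varphi$ touches $w\in\cL$ from above or below,
then $|D\varphi|\le\Lip(w)$ at the contact point. So $H$ is defined there.

\begin{definition}
A function $w\in\cL$ is a viscosity subsolution (resp.\ supersolution) of
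(\ref{hjb}) if $w(T,\cdot)\le\phi$ (resp.\ $\ge\phi$) and
\[
\partial_t\varphi(t,x)+\inf_{u\in U}H(t,x,w(t,x),D\varphi(t,x),D^2\varphi(t,x),u)
\ge0\quad(\text{resp. }\le0)
\]
whenever $\varphi\in C^{1,2}$ and $w-\varphi$ has a local maximum (resp.\
minimum) equal to $0$ at $(t,x)\in[0,T)\times\R^n$. It is a viscosity solution
if it is both.
\end{definition}

Using smoother test functions with bounded derivatives, as \cite{HJX} does,
affects nothing below. We prove existence for all $C^{1,2}$ test functions.
For uniqueness we use only the corresponding inequalities for parabolic
semijets at times $0<t<T$. Since $H$ is continuous, smooth compactly supported
test functions already give these.

\begin{theorem}\label{main}
Suppose Assumption \ref{a-lip} holds.
\begin{description}
\item[(i)] Equation (\ref{hjb}) has at most one viscosity solution in $\cL$.
\item[(ii)] Under Assumption \ref{a-wp}, the value function $W$ is
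deterministic and $L_W:=\Lip(W)<\infty$. Under (S), $L_3L_W<1$.
\item[(iii)] If (S) holds, or if (M) holds and $L_3L_W<1$, then $W$ belongs to
$\cL$ and is the unique viscosity solution of (\ref{hjb}) in $\cL$.
\end{description}
\end{theorem}

\section{The existence of viscosity solutions}

Assumptions \ref{a-lip} and \ref{a-wp} hold throughout this section.

\subsection{Properties of the value function}

\begin{lemma}\label{l-W}
We have $W(t,x)=\inf_{v\in\cU^t[t,T]}Y_t^{t,x;v}$. Moreover $L_W<\infty$,
$|W(t,x)|\le C_0(1+|x|)$ for some constant $C_0$, and $L_W\le K_0$ under (S).
For $\xi\in L^2(\cF_t;\R^n)$,
\begin{gather}
Y_s^{t,\xi;u}\ge W(s,X_s^{t,\xi;u})\quad\text{a.s., for all }
u\in\cU[t,T],\ s\in[t,T],\label{above}\\
\inf_{u\in\cU[t,T]}\|Y_t^{t,\xi;u}-W(t,\xi)\|_2=0.\label{near}
\end{gather}
\end{lemma}

\begin{proof}
For the moment let $W$ denote the infimum over $\cU^t[t,T]$. With respect to
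$(x,v)$, the zero triple has defect at most $C(1+|x|)$, and $\Theta^{t,x';v}$
has defect $|x-x'|$. So Lemma \ref{l-stab} gives the bounds on $W$ and $L_W$.

Call $(\xi,u)$ simple if it equals $\sum_iI_{A_i}(x_i,v^i)$, where $(A_i)$ is a
finite $\cF_t$-measurable partition, $x_i\in\R^n$ and $v^i\in\cU^t[t,T]$. For
such a pair, uniqueness gives
\begin{equation}\label{simple}
Y_t^{t,\xi;u}=\sum_iI_{A_i}Y_t^{t,x_i;v^i}\ge W(t,\xi).
\end{equation}
Every pair $(\xi,u)$ is an $L^2$ limit of simple pairs $(\xi^m,u^m)$. Indeed,
$u$ is a limit of adapted step processes with finitely many values in $U$, and
each set in $\cF_s=\cF_t\vee\cF_s^t$ is approximated in probability by finite
unions of sets $A\cap A'$ with $A\in\cF_t$, $A'\in\cF^t_s$. The defect of
$\Theta^{t,\xi;u}$ with respect to $(\xi^m,u^m)$ tends to $0$ by dominated
convergence. Hence (\ref{stab}) and (\ref{simple}) give
$Y_t^{t,\xi;u}\ge W(t,\xi)$ for every pair. Applying this to the restriction of
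a solution to $[s,T]$ gives (\ref{above}).

For finitely valued $\xi$, (\ref{near}) follows from (\ref{simple}) with nearly
optimal $v^i$. It extends to all $\xi$ by (\ref{stab}) and $L_W<\infty$.
Finally, (\ref{above}) with $s=t$ and $\xi=x$ shows that $W$ is the essential
infimum (\ref{value}).
\end{proof}

The next two lemmas bound $W$ from above and from below. The first says that a
trajectory which ends near the graph of $W$ cannot have started far below it.

\begin{lemma}\label{l-paste}
Let $t\le\tau\le\rho\le T$ be stopping times, with $\rho$ finitely valued, and
let $u\in\cU[t,T]$. Suppose that an adapted triple $(X,Y,Z)$ satisfies the two
differential equations in (\ref{fbsde}) on $[t,\tau]$, that $(X_t,Y_t)=(x,y)$
is deterministic, and that $|X|+|Y|+|Z|\le R$ on $[t,\tau]$ for a constant $R$.
Then
\[
W(t,x)\le y+C\|Y_\tau-W(\rho,X_\tau)\|_2+C(1+R)\big(\E[\rho-\tau]\big)^{1/2}.
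\]
\end{lemma}

\begin{proof}
Let $t_1,\dots,t_m$ be the values of $\rho$, and let $\varepsilon>0$. By
(\ref{near}) there are controls $u^j\in\cU[t_j,T]$ such that the solutions
$(X^j,Y^j,Z^j)$ of (\ref{fbsde}) started from $(t_j,X_{\tau\wedge t_j})$
satisfy $\|Y^j_{t_j}-W(t_j,X_{\tau\wedge t_j})\|_2\le\varepsilon/m$. The random
variable $J=\sum_jI_{\{\rho=t_j\}}Y^j_{t_j}-Y_\tau$ is $\cF_\rho$-measurable,
and $\|J\|_2\le\|Y_\tau-W(\rho,X_\tau)\|_2+\varepsilon$. Define
\[
(\bar\Theta_s,\bar u_s)=\left\{
\begin{array}{ll}
(X_s,Y_s,Z_s,u_s),&t\le s<\tau,\\
(X_\tau,Y_\tau,0,u_s),&\tau\le s<\rho,\\
(X^j_s,Y^j_s-J,Z^j_s,u^j_s),&\rho=t_j\le s\le T.
\end{array}\right.
\]
This process is adapted, and $(\bar X,\bar Y)$ is continuous and starts from
$(x,y)$. With respect to $(x,\bar u)$, the errors of $\bar\Theta$ vanish before
$\tau$, are at most $C(1+R)$ on $[\tau,\rho)$, and are at most $C|J|$ after
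$\rho$. The terminal error is $-J$. By (\ref{above}) and (\ref{stab}),
\[
W(t,x)\le\E[Y_t^{t,x;\bar u}]
\le y+C\|J\|_2+C(1+R)\big(\E[\rho-\tau]\big)^{1/2}.
\]
Let $\varepsilon\to0$.
\end{proof}

For $\varphi\in C^{1,2}$, set
\[
F_\varphi(s,x,y,u)=\partial_t\varphi(s,x)+H(s,x,y,D\varphi(s,x),D^2\varphi(s,x),u)
\]
wherever $L_3|D\varphi|<1$. This function is continuous, and it is unchanged if
a constant is added to $\varphi$. If $\Theta$ satisfies the differential
equations in (\ref{fbsde}), then It\^o's formula for
$\Delta_s=Y_s-\varphi(s,X_s)$ gives
\begin{equation}\label{ito}
d\Delta_s=-h_sds+N_sdB_s,
\end{equation}
where, with the coefficients evaluated at $(s,\Theta_s,u_s)$,
\[
h_s=\partial_t\varphi+\tfrac12\tr[\sigma\sigma^{\intercal}D^2\varphi]
+D\varphi^{\intercal}b+g,\qquad N_s=Z_s-D\varphi^{\intercal}\sigma.
\]

\begin{lemma}\label{l-bar}
Let $\varphi\in C^{1,2}$, and let $\cK\subset[t,T]\times\R^n\times\R$ be a
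compact set such that $L_3|D\varphi|<1$ on $\cK$ and $F_\varphi>0$ on
$\cK\times U$. Let $\Theta=\Theta^{t,x;v}$ with $v\in\cU^t[t,T]$. Suppose there
is a stopping time $\tau\in[t,T]$ such that, almost surely,
$(s,X_s,Y_s)\in\cK$ on $[t,\tau]$ and $Y_\tau=\varphi(\tau,X_\tau)$. Then
$Y_t\ge\varphi(t,x)$.
\end{lemma}

\begin{proof}
Let $\theta=\min_{\cK\times U}F_\varphi>0$. On $[t,\tau]$ the process
$V_s=V(s,X_s,Y_s,D\varphi(s,X_s),v_s)$ is bounded, and $|Z_s-V_s|\le C|N_s|$ by
(\ref{resid}). Replacing $Z_s$ by $V_s$ turns $h_s$ into
$F_\varphi(s,X_s,Y_s,v_s)$. Hence, for a large constant $\kappa>0$,
\[
h_s\ge\theta-C|N_s|-C|N_s|^2\ge-\tfrac\kappa2|N_s|^2.
\]
By (\ref{ito}),
\[
de^{-\kappa\Delta_s}=\kappa e^{-\kappa\Delta_s}
\big[(h_s+\tfrac\kappa2|N_s|^2)ds-N_sdB_s\big].
\]
So $e^{-\kappa\Delta_{s\wedge\tau}}$ is a bounded submartingale, and
$e^{-\kappa\Delta_t}\le\E[e^{-\kappa\Delta_\tau}]=1$.
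\end{proof}

\begin{lemma}\label{l-time}
If $L_3L_W<1$, then $|W(t,x)-W(t',x)|\le C(1+|x|)|t-t'|^{1/2}$. In particular,
$W\in\cL$.
\end{lemma}

\begin{proof}
Fix $x$ and $t<t'$, and put $\delta=t'-t$ and $r=(1+|x|)\sqrt\delta$. Lemma
\ref{l-paste} with $\tau=t$, $\rho=t'$ and $y=W(t',x)$ gives
$W(t,x)\le W(t',x)+Cr$.

For the opposite bound, fix $K>L_W$ with $KL_3<1$, and let
\[
\varphi(s,x')=W(t',x)-K\sqrt{|x'-x|^2+r^2}-M(t'-s),
\]
with $M>0$ to be chosen. Let $\cK$ be the set of $(s,x',y)$ with $s\in[t,t']$
and
\begin{equation}\label{cone}
-C_0(1+|x|)-L_W|x'-x|\le y\le C_0(1+|x|)-K|x'-x|.
\end{equation}
Since $K>L_W$, this set is compact, and $|x'|+|y|\le C(1+|x|)$ on it. Also
$|D\varphi|\le K$ and $|D^2\varphi|\le C/r$. By (\ref{fV}), on $\cK\times U$,
\[
F_\varphi\ge M-C(1+|x|)^2/r-C(1+|x|)\ge M-C_1r/\delta,
\]
with $C_1>0$ independent of $M,x,t,t'$. Take $M=2C_1r/\delta$.

Suppose that $Y_t<\varphi(t,x)$ for some solution $\Theta^{t,x;v}$ with
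$v\in\cU^t[t,T]$. By (\ref{above}),
$Y_{t'}\ge W(t',X_{t'})\ge\varphi(t',X_{t'})$. So the first time $\tau$ at
which $Y_s=\varphi(s,X_s)$ satisfies $\tau\le t'$. On $[t,\tau]$ the pair
$(X_s,Y_s)$ satisfies the right inequality in (\ref{cone}), because
$Y_s\le\varphi(s,X_s)$. It satisfies the left one for each $s$ by
(\ref{above}), and then for all $s$ at once by continuity of paths. This
contradicts Lemma \ref{l-bar}. Hence
$W(t,x)\ge\varphi(t,x)=W(t',x)-(K+2C_1)r$.
\end{proof}

\subsection{The value function and the HJB equation}

\begin{theorem}\label{t-exist}
Suppose Assumptions \ref{a-lip} and \ref{a-wp} hold and $L_3L_W<1$. Then $W$ is
a viscosity solution of (\ref{hjb}).
\end{theorem}

\begin{proof}
We have $W\in\cL$ and $W(T,\cdot)=\phi$. Let $\varphi\in C^{1,2}$ touch $W$
from below or above at $(t,x)$, with $t<T$. After subtracting or adding
$(s-t)^2+|x'-x|^4$, we may assume that the contact is strict. For $0<r<T-t$, set
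\begin{gather*}
Q=\{(s,x'):t\le s\le t+r,\ |x'-x|\le r\},\qquad
\partial Q=\{(s,x')\in Q:s=t+r\text{ or }|x'-x|=r\},\\
\cK=\{(s,x',y):(s,x')\in Q,\ |y-\varphi(s,x')|\le r\}.
\end{gather*}
For every small $r$, we have $L_3|D\varphi|<1$ on $Q$, the function $W-\varphi$
does not change sign on $Q$, and there is $\varepsilon\in(0,r)$ such that
\begin{equation}\label{gap}
|W-\varphi|>\varepsilon\quad\text{on }\partial Q.
\end{equation}

\textbf{Step 1: supersolution.} Let $\varphi$ touch from below, and suppose
$\inf_uF_\varphi(t,x,\varphi(t,x),u)>0$. Take $r$ so small that $F_\varphi>0$
on $\cK\times U$. Choose $v\in\cU^t[t,T]$ such that $\Theta=\Theta^{t,x;v}$
satisfies $Y_t<\varphi(t,x)+\varepsilon$. As $W$ is continuous, (\ref{above})
holds almost surely for all $s$ at once. By (\ref{gap}), we have
$Y_s>\varphi(s,X_s)+\varepsilon$ when $(s,X_s)$ first reaches $\partial Q$. So
there is an earlier first time $\tau$ with
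$Y_\tau=\varphi(\tau,X_\tau)+\varepsilon$. On $[t,\tau]$,
\[
\varphi(s,X_s)\le W(s,X_s)\le Y_s\le\varphi(s,X_s)+\varepsilon,
\]
and hence $(s,X_s,Y_s)\in\cK$. Lemma \ref{l-bar}, applied to
$\varphi+\varepsilon$, gives $Y_t\ge\varphi(t,x)+\varepsilon$, a contradiction.

\textbf{Step 2: subsolution.} Let $\varphi$ touch from above, and suppose
$F_\varphi(t,x,\varphi(t,x),u)<0$ for some $u\in U$. Take $r$ so small that
$F_\varphi(\cdot,u)<0$ on $\cK$. In the two differential equations of
(\ref{fbsde}), use the constant control $u$ and put
\[
Z_s=V(s,X_s,Y_s,D\varphi(s,X_s),u),\qquad X_t=x,\qquad Y_t=W(t,x)-\varepsilon.
\]
This is a forward SDE for $(X,Y)$. By Lemma \ref{l-alg} and (\ref{alg}), its
coefficients are bounded and Lipschitz in $(x',y)$ on $\cK$. So it has a
solution up to the first time $\tau_0$ at which $(s,X_s)\in\partial Q$ or
$|\Delta_s|=r$.

In (\ref{ito}) we now have $N=0$ and $h=F_\varphi<0$. Thus
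$\Delta\ge-\varepsilon$ on $[t,\tau_0]$, and either $\Delta_{\tau_0}=r$ or
$(\tau_0,X_{\tau_0})\in\partial Q$. In both cases
$Y_{\tau_0}>W(\tau_0,X_{\tau_0})$, by $W\le\varphi$ and (\ref{gap}). Since
$Y_t<W(t,x)$, there is a first time $\tau<\tau_0$ with
$Y_\tau=W(\tau,X_\tau)$. Apply Lemma \ref{l-paste} with finitely valued
stopping times $\rho\downarrow\tau$. By continuity of $W$ and bounded
convergence, we get $W(t,x)\le W(t,x)-\varepsilon$, a contradiction.
\end{proof}

\section{The uniqueness of viscosity solutions}

\subsection{The comparison principle}

We write $\mathcal P^{2,\pm}$ for the parabolic semijets and
$\bar{\mathcal P}^{2,\pm}$ for their closures. We use the Crandall--Ishii lemma
in the following form, which is \cite[Theorem 8.3]{CIL} with time reversed.

\begin{lemma}\label{l-CI}
Let $W_1,W_2$ be continuous and $\Phi$ smooth. Suppose that
$W_1(t,x)-W_2(t,x')-\Phi(t,x,x')$ attains its maximum over
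$(0,T)\times\R^{2n}$ at a point $(t,x,x')$. Assume that, for bounded $(p,A)$
and locally uniformly in the base point, $a$ is bounded below for
$(a,p,A)\in\mathcal P^{2,+}W_1$ and bounded above for
$(a,p,A)\in\mathcal P^{2,-}W_2$. Then for each $\varepsilon>0$ there are
\[
(a,D_x\Phi,A)\in\bar{\mathcal P}^{2,+}W_1(t,x),\qquad
(a',-D_{x'}\Phi,A')\in\bar{\mathcal P}^{2,-}W_2(t,x')
\]
such that, with $D^2\Phi$ the Hessian in $(x,x')$ at the maximum point,
\[
a-a'=\partial_t\Phi,\qquad
\begin{pmatrix}A&0\\0&-A'\end{pmatrix}\le D^2\Phi+\varepsilon(D^2\Phi)^2.
\]
\end{lemma}

If $W_1,W_2\in\cL$ are a subsolution and a supersolution of (\ref{hjb}), the
assumption on $a$ follows from the equation and (\ref{fV}).

\begin{theorem}\label{t-comp}
Suppose Assumption \ref{a-lip} holds. If $W_1\in\cL$ is a viscosity subsolution
and $W_2\in\cL$ is a viscosity supersolution of (\ref{hjb}), then $W_1\le W_2$.
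\end{theorem}

\begin{proof}
Choose $K>0$ with $\Lip(W_1),\Lip(W_2)\le K$ and $KL_3<1$. Write
$\langle x\rangle=(1+|x|^2)^{1/2}$, so that $|W_i(t,x)|\le C\langle x\rangle$.
Suppose that $W_1>W_2$ at some point. By continuity, we may take $t>0$ there.
Fix $\lambda>0$. No constant $C$ below depends on $\lambda$.

\textbf{Step 1: the contact point.} On $[0,T]\times\R^{2n}$ consider
\[
\Psi(t,x,x')=\frac{te^{\lambda t}}{\langle x\rangle^4}
\Big[\big((W_1(t,x)-W_2(t,x'))^+\big)^2-4K^2|x-x'|^2\Big].
\]
The bracket is at most
\[
2\big((W_1-W_2)^+(t,x)\big)^2-2K^2|x-x'|^2\le C\langle x\rangle^2-2K^2|x-x'|^2.
\]
Hence $\Psi\le0$ at $t=0$ and at $t=T$, and $\{\Psi\ge c\}$ is compact for each
$c>0$. So $\Psi$ attains a maximum $m>0$ at a point with $0<t<T$. Define
\[
R(t,x)=\frac{m\langle x\rangle^4}{te^{\lambda t}},\qquad
\Phi(t,x,x')=\sqrt{4K^2|x-x'|^2+R(t,x)}.
\]
Then $W_1(t,x)-W_2(t,x')\le\Phi(t,x,x')$ for all $t>0$, with equality at the
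maximum point of $\Psi$. From now on $(t,x,x')$ is that point, and all
functions are evaluated there.

\textbf{Step 2: estimates at the contact point.} Put $y=W_1(t,x)$,
$y'=W_2(t,x')$, and
\[
p'=-D_{x'}\Phi=\frac{4K^2(x-x')}{\Phi},\qquad p=D_x\Phi=p'+\frac{DR}{2\Phi}.
\]
Since $W_1,W_2$ are $K$-Lipschitz in space, $|p|,|p'|\le K$. We also have
$R\le\Phi^2$, $|DR|\le4R/\langle x\rangle$ and
$D^2R\le12R\langle x\rangle^{-2}I$. Therefore
\[
y-y'=\Phi,\qquad|x-x'|\le\frac{\Phi}{4K},\qquad
|p-p'|\le\frac{2\Phi}{\langle x\rangle}.
\]
For $f=b,\sigma,g$ and $u\in U$, abbreviate $f=f_V(t,x,y,p,u)$ and
$f'=f_V(t,x',y',p',u)$. By (\ref{fV}),
\begin{equation}\label{coef}
|f|\le C\langle x\rangle,\qquad|f-f'|\le C\Phi.
\end{equation}
The bound on $|x-x'|$ also gives $R=\Phi^2-4K^2|x-x'|^2\ge\frac34\Phi^2$, so
\begin{equation}\label{time}
-\partial_t\Phi=\Big(\lambda+\frac1t\Big)\frac{R}{2\Phi}\ge\frac38\lambda\Phi.
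\end{equation}
Finally, $2\Phi D^2\Phi=D^2(\Phi^2)-2D\Phi D\Phi^{\intercal}\le D^2(\Phi^2)$.
Thus, for $\eta,\eta'\in\R^n$,
\begin{equation}\label{hess}
\Big\langle D^2\Phi\binom{\eta}{\eta'},\binom{\eta}{\eta'}\Big\rangle
\le\frac{4K^2}{\Phi}|\eta-\eta'|^2+\frac{6\Phi}{\langle x\rangle^2}|\eta|^2.
\end{equation}

\textbf{Step 3: the contradiction.} Take $a,a',A,A'$ from Lemma \ref{l-CI}.
Subtracting the two viscosity inequalities gives
\begin{equation}\label{subtract}
-\partial_t\Phi=a'-a\le\sup_{u\in U}\Big\{
\tfrac12\tr[\sigma\sigma^{\intercal}A-\sigma'\sigma'^{\intercal}A']
+(p-p')^{\intercal}b+p'^{\intercal}(b-b')+(g-g')\Big\}.
\end{equation}
By Step 2, each of the last three terms is at most $C\Phi$. For the first,
apply the matrix inequality of Lemma \ref{l-CI} to each pair of corresponding
columns of $\sigma$ and $\sigma'$, and sum. By (\ref{hess}) and (\ref{coef}),
\[
\tr[\sigma\sigma^{\intercal}A-\sigma'\sigma'^{\intercal}A']
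\le\frac{4K^2}{\Phi}|\sigma-\sigma'|^2+\frac{6\Phi}{\langle x\rangle^2}|\sigma|^2
+O(\varepsilon)\le C\Phi+O(\varepsilon),
\]
uniformly in $u$. The contact point does not depend on $\varepsilon$. Letting
$\varepsilon\to0$ in (\ref{subtract}) and using (\ref{time}), we obtain
$\frac38\lambda\Phi\le C\Phi$. Since $\Phi>0$, this is false for large
$\lambda$.
\end{proof}

\subsection{The main theorem and its consequences}

\begin{proof}[Proof of Theorem \ref{main}]
Part (i) follows from Theorem \ref{t-comp}, and part (ii) from Lemmas
\ref{l-W} and \ref{l-stab}. Part (iii) follows from these two parts, Lemma
\ref{l-time} and Theorem \ref{t-exist}.
\end{proof}

\begin{remark}
Theorem \ref{main} contains the existence theorem \cite[Theorem 3.11]{HJX} and
every theorem in \cite[Section 4]{HJX}. Indeed, Assumption 2.1 of \cite{HJX}
implies (S). In the monotone case, \cite{HJX} assumes either that $L_3L_W<1$ or
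that $\sigma$ is independent of $z$, in which case $L_3=0$. The competing
solution $\tilde W$ always lies in $\cL$: in Theorems 4.1, 4.3 and 4.8 there,
it is Lipschitz in $x$ and $L_3=0$, while Theorems 4.4, 4.9 and 4.11 assume
$L_3\|D\tilde W\|_\infty<1$. In particular, the inequality $W\le\tilde W$ in
Theorems 4.3 and 4.4 there is an equality. The condition $8C_4L_3^4<1$, which
\cite{HJX} imposes for its $L^4$ estimates, is not needed.
\end{remark}

The DPP \cite[Theorem 3.5]{HJX} was not used. Under the hypothesis made there,
it follows from uniqueness.

\begin{corollary}
Suppose Assumption \ref{a-lip} and (S) hold, and that $8C_2(L)(1+T^2)c_1^2<1$
for $L=\max\{L_1,\sqrt{C_2(L_1)}(1-\sqrt\Lambda)^{-1}\}$. Let $T'\in(0,T]$.
Then $W$ coincides on $[0,T']\times\R^n$ with the value function of the problem
with horizon $T'$ and terminal function $W(T',\cdot)$.
\end{corollary}

\begin{proof}
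Since $L_W\le K_0\le L$, the new problem satisfies Assumption \ref{a-lip} and
(S) with $L$ in place of $L_1$. By Theorem \ref{main}, its value function is
the only solution in $\cL$ of its HJB equation. The restriction of $W$ is such
a solution.
\end{proof}

\section{Appendix: the proof of Lemma \ref{l-stab}}

We recall the standard estimate for decoupled equations
\cite[Theorems 3.17 and 5.17]{PR}. On an interval $[t,T']\subset[0,T]$,
consider
\[
dX_s=\bar b(s,X_s)ds+\bar\sigma(s,X_s)dB_s,\quad
dY_s=-\bar g(s,\Theta_s)ds+Z_sdB_s,\quad X_t=\xi,\quad Y_{T'}=\bar\phi(X_{T'}).
\]
Here $\bar b,\bar\sigma,\bar g$ are progressively measurable, $\bar\phi$ is
$\cF_{T'}$-measurable, and all four are $L_1$-Lipschitz in each state variable.
If the right side below is finite, there is a unique solution, and
\begin{equation}\label{dec}
\|\Theta\|^2\le C_2\,\E\Big[|\xi|^2+|\bar\phi(0)|^2
+\Big(\int_t^{T'}(|\bar b(s,0)|+|\bar g(s,0)|)ds\Big)^2
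+\int_t^{T'}|\bar\sigma(s,0)|^2ds\Big],
\end{equation}
where $C_2=C_2(L_1)$ depends only on $L_1$ and $T$. The difference of two
solutions of such systems solves a system of the same kind.

In each of the two cases we establish existence and (\ref{stab}). Uniqueness is
(\ref{stab}) with $\cE=0$. For deterministic $x$ and $v\in\cU^t[t,T]$, existence
also holds in the filtration $(\cF^t_s)$, so $Y_t^{t,x;v}$ is deterministic.

\subsection{The weakly coupled case}

We use the fixed point method of \cite{Ant,PT}, as in \cite{HJX}. Given
$\Theta\in\cM[t,T]$, let $\Gamma\Theta$ solve the decoupled system obtained
from (\ref{fbsde}) by inserting the given $(Y,Z)$ in $b$ and $\sigma$. If
$\hat\Theta=\Theta-\Theta'$, then (\ref{dec}) and the Cauchy--Schwarz
inequality give
\[
\|\Gamma\Theta-\Gamma\Theta'\|^2
\le C_2c_1^2(1+T)\,\E\int_t^T(|\hat Y_s|+|\hat Z_s|)^2ds
\le C_2c_1^2(1+T)^2\|\hat\Theta\|^2\le\frac\Lambda4\|\hat\Theta\|^2.
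\]
So $\Gamma$ is a contraction with constant $q=\frac12\sqrt\Lambda<\frac12$. Its
fixed point is $\Theta^{t,\xi;u}$, and
\[
\|\Theta-\Theta^{t,\xi;u}\|\le(1-q)^{-1}\|\Theta-\Gamma\Theta\|.
\]
If $\Theta$ has defect $\cE$, then $\|\Theta-\Gamma\Theta\|\le C\cE$ by
(\ref{dec}). This proves (\ref{stab}). For $(\xi,u)=(x,v)$ and
$\Theta=\Theta^{t,x';v}$, the only error is in the initial value, so
$\|\Theta-\Gamma\Theta\|\le\sqrt{C_2}\,|x-x'|$. This gives the Lipschitz
constant $K_0=\sqrt{C_2}/(1-q)$. Since $L_3\sqrt{C_2}\le q$, we have
$K_0L_3\le q/(1-q)<1$.

\subsection{The monotone case}

Under Assumption \ref{a-lip} and (M), the theorem of Peng and Wu \cite{PW}
gives a solution of (\ref{fbsde}) in $\cM[t,T]$ for every
$\xi\in L^2(\cF_t;\R^n)$ and $u\in\cU[t,T]$; see \cite[Lemma 2.1]{LW} for this
formulation. Their duality argument also gives (\ref{stab}), as follows.

Let $\Theta$ have defect $\cE$, and put $\hat\Theta=\Theta-\Theta^{t,\xi;u}$.
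Apply It\^o's formula to $\hat Y_sG\hat X_s$ and take expectations. Each term
containing an error is at most $C\cE\|\hat\Theta\|$ in absolute value, so (M)
yields
\[
\mu_1\E|G\hat X_T|^2+\E\int_t^T\big[\beta_1|G\hat X_s|^2
+\beta_2|G|^2(|\hat Y_s|^2+|\hat Z_s|^2)\big]ds\le C\cE\|\hat\Theta\|.
\]
It follows that
\[
\E\int_t^T(|\hat Y_s|^2+|\hat Z_s|^2)ds\le C(\cE\|\hat\Theta\|+\cE^2).
\]
This is immediate if $\beta_2>0$. Otherwise $n=1$ and $\beta_1,\mu_1>0$, so
$\E[|\hat X_T|^2+\int_t^T|\hat X_s|^2ds]\le C\cE\|\hat\Theta\|$, and we apply
(\ref{dec}) to the backward equation alone. Finally, regard the $(y,z)$
arguments of $b$ and $\sigma$ as given processes. Then (\ref{dec}) gives
$\|\hat\Theta\|^2\le C(\cE\|\hat\Theta\|+\cE^2)$, which implies (\ref{stab}).
\ \rule{0.5em}{0.5em}

\end{document}
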